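# Parameter Identification in ReLU Networks with Arbitrary Skip Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which ReLU architectures admit parameters that are determined, up to rescaling and relabeling of neurons, by the function they compute. Such parameters are known to exist for fully connected networks of width at least two. We allow any directed acyclic graph in which each hidden neuron has at least two parents, and has at least two children or feeds an output. This includes those fully connected networks with any set of trainable skip edges added. Call a hidden neuron *flippable* if each of its parents is joined to each of its children. We prove a dichotomy. If some neuron is flippable, no parameter is identifiable. Otherwise, an open set of parameters is identifiable. With $k$ flippable neurons, there is an open set on which every function has exactly $2^k$ inequivalent realizations, which we list. We also determine the functional dimension of these architectures.

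## 1. Introduction

Whether a neural network can be recovered from its input–output behavior matters for model extraction (Carlini et al., 2020), for interpreting individual neurons, and for understanding the loss landscape. In a ReLU network two ambiguities are always present: neurons can be rescaled by positive factors, and interchangeable neurons can be permuted. A parameter is called identifiable when there are no others.

Deep networks typically have open sets of parameters with dead neurons, so one cannot expect almost every parameter to be identifiable. The basic question about an architecture is whether identifiable parameters exist and fill an open set. Phuong & Lampert (2020) studied this for non-increasing widths, and Grigsby et al. (2023) for layers at least as wide as the input. Grillo & Montúfar (2026) answered it positively for all fully connected networks whose input and hidden layers have width at least two.

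These results assume that edges join consecutive layers. Many architectures also contain skip connections, and these change the problem in two ways. First, the answer can be negative. For $\sigma(z)=\max(z,0)$ we have

$$\sigma(z)=\sigma(-z)+z, \tag{1}$$

so a neuron can be reversed whenever skip edges can carry the extra linear term. Second, the usual geometric evidence becomes weaker. If the activation boundary of one neuron bends along that of another, the two are joined by a path, but this does not reveal the edges.

In this paper we show that, for a broad class of graphs, (1) is the only obstruction.

### 1.1 Contribution

- We give a necessary and sufficient graphical condition for the existence of identifiable parameters, and describe the full fibers of the realization map over an open set (Section 3.1). The competing parameter is arbitrary, and the input domain can be any nonempty open set.
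- We determine which neurons and path products are identified on this set when the whole parameter is not (Section 3.2).
- We compute the functional dimension of every architecture whose hidden neurons have at least two parents (Section 3.3).

## 2. Problem Definition

### 2.1 Notation

An *architecture* is a directed acyclic graph $G=(V,E)$ with inputs $I=\{1,\dots,d\}$, hidden neurons $H=\{d+1,\dots,n\}$ and outputs $O=\{n+1,\dots,n+m\}$. Every edge $u\to v$ has $u<v$. Inputs have no parents, outputs have no children, and each hidden neuron has a parent and a child. We write $\operatorname{pa}(v)$ and $\operatorname{ch}(v)$ for the parents and children of $v$. The architecture under study has $H\ne\emptyset$.

**Definition 2.1.** An architecture is *branching* if every hidden neuron

1. has at least two parents, and
2. has at least two children or is a parent of an output.

### 2.2 Model

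A parameter $\theta$ consists of a weight $w_{uv}$ for each edge and a bias $b_v$ for each $v\in H\cup O$. We set $w_{uv}=0$ for non-edges. For $x\in\mathbb R^d$, put $h_i=x_i$ for $i\in I$, and

$$z_v=b_v+\sum_u w_{uv}h_u\quad(v\in H\cup O),\qquad h_v=\sigma(z_v)\quad(v\in H).$$

The network computes $f_\theta=(z_o)_{o\in O}$. A hidden neuron is *active* at $x$ if $z_v(x)>0$ and *inactive* if $z_v(x)<0$. Otherwise it *vanishes* at $x$. Primes mark the quantities of a second parameter $\theta'$.

### 2.3 Identifiability

The *rescaling* by $\lambda\in\mathbb R_{>0}^H$ sends $w_{uv}$ to $\lambda_vw_{uv}/\lambda_u$ and $b_v$ to $\lambda_vb_v$, where $\lambda=1$ on $I\cup O$. We write $\theta\sim\theta'$ if the two differ by a rescaling and an automorphism of $G$ that fixes each input and output.

Fix a nonempty open set $D\subseteq\mathbb R^d$, for instance $\mathbb R^d$ itself. A parameter $\theta$ is *identifiable* if every parameter $\theta'$ of $G$ with $f_{\theta'}=f_\theta$ on $D$ satisfies $\theta'\sim\theta$.

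**Definition 2.2.** A hidden neuron $k$ is *flippable* if

$$\operatorname{ch}(k)\subseteq\operatorname{ch}(u)\qquad\text{for all }u\in\operatorname{pa}(k). \tag{2}$$

The set of flippable neurons is denoted by $F$.

To *flip* $k\in F$, first make the replacements

$$w_{uv}\leftarrow w_{uv}+w_{uk}w_{kv},\qquad b_v\leftarrow b_v+b_kw_{kv}\qquad(u\in\operatorname{pa}(k),\ v\in\operatorname{ch}(k)),$$

and then negate the bias and incoming weights of $k$. Condition (2) says that the required edges exist. By (1), a flip negates $z_k$ and leaves every other $z_v$ unchanged, so it preserves $f_\theta$. For $S\subseteq F$, let $\theta^S$ be the result of flipping the elements of $S$ in increasing order. Flips commute with rescalings.

## 3. Main Results on Parameter Identification

We first state the criterion and its refinements, and then give examples. The proofs are in Appendix B.

### 3.1 Identification of the Whole Parameter

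**Theorem 3.1 (Criterion).** *For a branching architecture, the following are equivalent.*

1. *Some parameter is identifiable.*
2. *A nonempty open set of parameters is identifiable.*
3. *No hidden neuron is flippable.*

The implication from 1 to 3 is elementary and holds for every architecture. The main work is the converse, which follows from an exact description of the fibers.

**Theorem 3.2 (Fibers).** *Every branching architecture has a nonempty open set $U$ of parameters such that, for all $\theta\in U$ and all parameters $\theta'$,*

$$f_{\theta'}=f_\theta\text{ on }D\quad\Longleftrightarrow\quad\theta'\sim\theta^S\text{ for some }S\subseteq F.$$

*For $\theta\in U$, the $2^{|F|}$ parameters $\theta^S$ are pairwise inequivalent.*

The proof constructs a network with a linear region to which every hidden neuron contributes a facet. These facets match the neurons of any competing network with the true ones. Differences of Jacobians then give one rank-one matrix per edge. By unique factorization, each true weight $w_{uv}$ is a rational linear combination of the competitor's path products from $u$ to $v$. Counting edges in the intervals of the ancestor order shows that the matching is an automorphism. Only the signs of the neurons then remain to be determined.

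### 3.2 Identification of Neurons and Paths

Theorem 3.2 shows that on $U$ each preactivation $z_v$ is determined up to relabeling and a nonzero factor. The sign of this factor is determined exactly when $v\notin F$. There is a similar criterion for products of weights along paths, which are invariant under rescaling.

**Corollary 3.3 (Path products).** *Let $\theta\in U$ have nonzero weights. The product of the weights along an input–output path is the same in all the realizations $\theta^S$ if and only if the path contains no vertex of $F$ and no edge $u\to v$ with $u\to k\to v$ for some $k\in F$.*

### 3.3 Functional Dimension

The *functional dimension* of $G$ is the maximum, over finite $X\subset D$, of the dimension of the semialgebraic set $\{(f_\theta(x))_{x\in X}:\theta\}$. The next result needs only the first condition of Definition 2.1.

**Theorem 3.4 (Dimension).** *If every hidden neuron has at least two parents, the functional dimension is $|E|+m$. Moreover, for a nonempty open set of parameters $\theta$, no architecture with fewer than $|E|$ edges computes $f_\theta$ on $D$.*

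**Remark 3.5.** The assumption on parents cannot be dropped from Theorem 3.1. A directed path with three hidden neurons has $F=\emptyset$, and its parameters modulo rescaling have dimension five. It computes only affine functions of the input clipped to an interval, a family of dimension four. Hence no nonempty open set is identifiable.

### 3.4 Examples

Take layers $L_0=I,L_1,\dots,L_r,L_{r+1}=O$ with $|L_j|\ge2$ for $j\le r$, and connect consecutive layers completely. The graph is branching, and it stays so when any set of skip edges is added.

1. **No skip edges.** Here $F=\emptyset$, and we recover the theorem of Grillo & Montúfar (2026).
2. **Long or incomplete skips.** A neuron of $L_j$ can be flippable only if $L_{j-1}$ is completely connected to $L_{j+1}$. If this fails for every $j$, an open set is identifiable. This is the case, for instance, when each skip edge passes over at least two layers.
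3. **Input fed to every layer.** Here $F=L_1$. No parameter is identifiable, and functions from $U$ have exactly $2^{|L_1|}$ realizations up to $\sim$. Deleting a single edge from $L_0$ to $L_2$ restores an open set of identifiable parameters.
4. **Dense connectivity.** If all pairs of layers are completely connected, then $F=H$ and the count is $2^{|H|}$.

### 3.5 Certifying Identifiability

Condition (2) is local. For each path $u\to k\to v$, look up whether $u\to v$ is an edge, and discard $k$ if it is not. The remaining hidden neurons form $F$. Given an adjacency matrix, this takes $O(|V||E|)$ lookups.

## 4. Related Work

For sigmoidal activations, identifiability goes back to Sussmann (1992) and Fefferman (1994). Vlačić & Bölcskei (2021) relate it to affine symmetries of the activation function.

For deep ReLU networks, Rolnick & Kording (2020) recover parameters from the intersections of activation boundaries, assuming that the required intersections exist. Bona-Pellissier et al. (2023) give other sufficient conditions. The existence theorems of Phuong & Lampert (2020), Grigsby et al. (2023) and Grillo & Montúfar (2026) concern fully connected layered networks. The last is the closest to our work. It also determines the functional dimension of those networks, a notion studied by Grigsby et al. (2022). Gegenfurtner et al. (2026) describe fibers of three-layer networks, and Dahlgren et al. (2026) treat residual networks with polynomial activations.

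The role of (1) in shallow networks is well known (Petzka et al., 2020; Ramakrishnan, 2026), as is its absorption by an affine skip connection (e.g., Drabik et al., 2026, Lemma 3). Our contribution is to exclude all other symmetries on an open set.

Several of our tools come from earlier work. Grigsby et al. (2023) use large biases to make activation boundaries meet. Grillo & Montúfar (2026) encode a function by the jumps of its Jacobian, and pass from generic competitors to arbitrary ones. Path products are the coordinates of Stock & Gribonval (2023). Comparing an algebraically generic configuration with an unknown one is standard in rigidity theory (Gortler et al., 2019). In linear non-Gaussian causal models, Tramontano et al. (2024, Thm. 3.6) show that exchanging two noise sources respects the graph under a containment of child sets of the form (2). The last step of our proof uses their technique of showing that a path polynomial on a missing edge cannot cancel.

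## 5. Conclusions

For branching ReLU architectures, a local test decides whether identifiable parameters exist, and flips account for the entire fiber over an open set. We make no claim about the size of this set. Two extensions remain open.

***Neurons with a single hidden child.*** Such neurons allow further symmetries on open sets, through the identity $\sigma(A+\sigma(B))=A+\sigma(-A+\sigma(A+B))$. Our proof of Theorem 3.2 does not cover them. We do not know whether Theorem 3.1 holds without the second condition of Definition 2.1.

***Constrained weights.*** All our edges carry independent weights. Shared weights and fixed identity shortcuts need a separate argument.

## Appendix A. Notions of Algebra

A real vector is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every vector has coordinates that are algebraically independent over any given countable field.

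**Lemma A.1.** *Let $Y\subseteq\mathbb R^N$ be defined by a first-order formula over the ordered field $\mathbb R$ with rational coefficients. Every generic point of $Y$ is an interior point. If a point of $Y$ generates a field of transcendence degree $k$, then $\dim Y\ge k$.*

*Proof.* By quantifier elimination (Bochnak et al., 1998), $Y$ is described by the signs of finitely many nonzero rational polynomials. None of them vanishes at a generic point. For the second claim, project onto $k$ algebraically independent coordinates and apply the first. ∎

The *coordinates of a neuron* are its bias and incoming weights. Let $\theta_H$ collect the coordinates of the hidden neurons, and let $e_H$ be the number of edges ending in $H$.

Rescaling in increasing order, we can *normalize* any parameter. This means that one distinguished coordinate of each hidden neuron is $\pm1$, or is $0$ if all its coordinates are zero. The other coordinates are called *free*. There are $|E|+m$ of them, and $e_H$ of them belong to $\theta_H$.

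**Lemma A.2.** *For a normalized parameter, the following are equivalent: its free coordinates are algebraically independent; almost every rescaling is generic; some rescaling is generic.*

*Proof.* Suppose the free coordinates are independent. Then they are nonzero, so the distinguished ones are $\pm1$. After rescaling, the distinguished coordinate of $v$ is $\pm\lambda_v$ or $\pm\lambda_v/\lambda_u$ with $u<v$. The rescaled parameter therefore generates the same field as $\lambda$ and the free coordinates. For almost every $\lambda$ this field has transcendence degree $|E|+m+|H|$, which is the number of coordinates.

Conversely, a generic rescaling is a rational function of $\lambda$ and the free coordinates. These $|E|+m+|H|$ numbers must then be independent. ∎

Now let $w'$ be generic weights on an acyclic graph with vertex set $V$, so that $\mathbb Q[w']$ is a polynomial ring. Grade it by $\deg w'_{uv}=e_v-e_u\in\mathbb Z^V$. Let $\mathcal P(u,v)$ be the homogeneous component of degree $e_v-e_u$.

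The exponents of a monomial of this degree form an integral flow from $u$ to $v$. In an acyclic graph such a flow is a single path. So $\mathcal P(u,v)$ has as a basis the weight products of the paths from $u$ to $v$, and $\mathcal P(u,u)=\mathbb Q$.

A nonzero vector or matrix over $\mathbb Q[w']$ is *primitive* if its entries have no common nonconstant factor. By unique factorization, the outer product of two primitive vectors is primitive.

**Lemma A.3 (Division).** *Let $(X_j)$ be primitive, with $X_j$ homogeneous of degree $\delta_j$. Let $c\in\mathbb R$ be such that each $cX_j$ is a homogeneous polynomial of degree $\delta_j+e_v-e_u$. Then $c\in\mathcal P(u,v)$.*

*Proof.* Some $X_j$ is nonzero, so $c\in\mathbb Q(w')$. The reduced denominator of $c$ divides every $X_j$, so $c$ is a polynomial. Comparing homogeneous components gives its degree. ∎

## Appendix B. Proofs and Lemmas

### B.1 Staircase Parameters

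In this subsection every hidden neuron has at least two parents. In particular, $d\ge2$. Fix an open ball $B\subseteq D$. For $v\in H$, let $\iota(v)$ be its smallest parent, and put $\nu(v)=\max(\iota(v),d)$.

Replacing $\sigma$ by the identity gives affine functions $\ell_i=x_i$ for $i\in I$, and $\ell_v=b_v+\sum_uw_{uv}\ell_u$ otherwise. Define

$$a_v=\nabla\ell_v,\qquad a_{v,i}=\sum_{u\le i}w_{uv}a_u.$$

Define also $g_o=e_o\in\mathbb R^O$ for $o\in O$, and $g_v=\sum_kw_{vk}g_k$ for $v\in H$. For generic weights $g_v\neq0$, because $v$ has a path to an output.

**Definition B.1.** A generic parameter $\theta$ is a *staircase* if the following hold.

- **(S1)** The vectors $a_1,\dots,a_n$ are pairwise linearly independent. For $v\in H$ and $\nu(v)\le i<v$, we have $a_{v,i}\ne0$. If also $i>\nu(v)$, then $a_{v,i-1}$ and $a_i$ are linearly independent.
- **(S2)** For $v\in H$ and $\nu(v)\le i<v$, there is a point $p_{v,i}\in B$ at which $v$ is the only vanishing hidden neuron. At this point, all hidden $u\le i$ and all hidden $u>v$ are active. For $i<u<v$, the function $h_u$ is locally constant there, and $u$ is inactive if $\iota(u)\le i$.
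- **(S3)** For $d\le i\le n$, there is a point $q_i\in B$ at which all hidden $u\le i$ are active and $h_u$ is locally constant for all hidden $u>i$.

These three conditions are invariant under rescaling. They do not involve the coordinates of the outputs.

**Lemma B.2.** *A staircase exists.*

*Proof.* **Weights.** For inputs, put $t_i=i$ and $c_i=1$. For each hidden $v$ in increasing order, write $\iota=\iota(v)$, take $w_{uv}>0$ for the parents $u\ne\iota$, and set

$$c_v=\sum_uw_{uv}c_u,\qquad t_v=t_\iota+\frac1{c_v}\sum_{u\ne\iota}w_{uv}c_u(t_u-t_\iota).$$

The last sum is positive because $v$ has a second parent. We can choose $w_{\iota v}$ so that $c_v$ is positive and small, and then $t_v>t_{v-1}$. These requirements are open, so all weights, including those of the outputs, can be taken algebraically independent.

Consider

$$\varphi_v(t)=\sum_uw_{uv}c_u\,\sigma(t-t_u).$$

This function is convex on $[t_\iota,\infty)$, is zero at $t_\iota$, and equals $c_v(t-t_v)$ for $t\ge t_{v-1}$. Hence

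$$\varphi_v<0\quad\text{on }(t_{\iota(v)},t_v). \tag{3}$$

Let $\xi(t)=(t-t_1,\dots,t-t_d)$. By induction, $a_u\cdot\xi(t)=c_u(t-t_u)$ for all $u\le n$. The $t_u$ are distinct, so the $a_u$ are pairwise independent. Also $a_{v,i}\cdot\xi(t)=\varphi_v(t)$ on $[t_i,t_{i+1}]$, so (3) gives $a_{v,i}\neq0$ for $\nu(v)\le i<v$. For $\nu(v)<i<v$,

$$a_{v,i-1}\cdot\xi(t_i)=\varphi_v(t_i)<0=a_i\cdot\xi(t_i).$$

This proves (S1).

**Behavior on rays.** Put $t_{n+1}=t_n+1$. For $d\le i\le n$, fix $\tau_i\in(t_i,t_{i+1})$ and let $\xi_i=\xi(\tau_i)$. For any biases, the following hold near $r\xi_i$ for all large $r$, by induction on the hidden neuron $u$.

- If $u\le i$, then $z_u=\ell_u$. This is positive because $a_u\cdot\xi_i>0$.
- If $u>i$, then $z_u(x)=b_u+\kappa_{u,i}+a_{u,i}\cdot x$. The number $\kappa_{u,i}$ is independent of $r$ and lies in the field generated by the weights and the earlier biases. If $\iota(u)\le i$, then $a_{u,i}\cdot\xi_i<0$ by (3), so $u$ is inactive. Otherwise $a_{u,i}=0$. In both cases $h_u$ is a constant independent of $r$.

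For the neurons before $v$, how large $r$ must be does not depend on $b_v$ or on later biases.

**Biases.** Choose the biases in increasing order, each transcendental over all previous choices. Then no constant $b_u+\kappa_{u,i}$ is zero. For $v\in H$ and $\nu(v)\le i<v$, put

$$p_{v,i}=\frac{b_v+\kappa_{v,i}}{|\varphi_v(\tau_i)|}\,\xi_i.$$

Take $b_v$ so large that the description above applies at these points to all neurons before $v$, and that $z_v>0$ at the finitely many points $p_{u,j}$ with $u<v$. This gives (S2). For (S3), take $q_i=r\xi_i$ with $r$ large.

Finally, precompose the network with $x\mapsto M(x-x_0)$, where $x_0\in B$ is rational and $M$ is a large integer. This is an invertible rational linear change of the parameter. It preserves genericity and the properties above, and it moves all the points into $B$. ∎

Let $\theta$ be a staircase. Near $p_{v,i}$, the function $z_v$ is affine with gradient $a_{v,i}$, and

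$$f_\theta=\text{affine}+g_v\,\sigma(z_v). \tag{4}$$

Let $\Pi_{v,i}$ be the hyperplane on which this local expression for $z_v$ is zero. Property (S2) persists when $p_{v,i}$ is moved slightly within $\Pi_{v,i}$.

**Lemma B.3.** *For a staircase, the following hold.*

1. *The functions $1,h_1,\dots,h_n$ are linearly independent on $B$.*
2. *Let $v\in H$, and suppose $\psi=\beta+\sum_{u<v}\omega_uh_u$ is zero on $\Pi_{v,i}$ near $p_{v,i}$ for every $\nu(v)\le i<v$. If $\iota(v)$ is hidden, suppose also that $\omega_u=0$ for $u<\iota(v)$. Then $\psi$ is a constant multiple of $z_v$.*

*Proof.* For part 1, take a linear relation with coefficients $\omega_u$. Its gradient at $q_i$ gives $\sum_{u\le i}\omega_ua_u=0$. The case $i=d$ eliminates the input coefficients, and successive differences eliminate the others. The constant term is then zero too.

For part 2, write $\nu=\nu(v)$. The hypothesis gives $\sum_{u\le i}\omega_ua_u=\eta_ia_{v,i}$ for some numbers $\eta_i$. Subtracting consecutive equations yields

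$$(\eta_i-\eta_{i-1})\,a_{v,i-1}=(\omega_i-\eta_iw_{iv})\,a_i.$$

By (S1), all $\eta_i$ have a common value $\eta$, and $\omega_i=\eta w_{iv}$ for $i>\nu$. The equation for $i=\nu$ gives the same conclusion for the remaining coefficients. Indeed, if $\nu=d$ it involves only the standard basis vectors, and otherwise it involves only $a_\nu$. So $\psi-\eta z_v$ is constant, and it is zero at $p_{v,\nu}$. ∎

### B.2 Fields of Definition

Let $f$ be continuous and piecewise affine on $B$. A *crease* of $f$ is a hyperplane with a nonempty relatively open subset on which $f$ is not differentiable. Let $K(f)$ be the field generated by the coefficients of the affine pieces of $f$. Let $K_0(f)$ be the field generated by the ratios of coefficients in the equation of each crease.

For a parameter $\theta'$ and a set $A$ of hidden neurons, let $\ell'_{v,A}$ be the affine function obtained from $z'_v$ by replacing $\sigma$ with the identity on $A$ and with zero elsewhere.

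**Lemma B.4.**

1. *If a parameter $\theta'$ of any architecture computes $f$ on $B$, then $K(f)\subseteq\mathbb Q(\theta')$ and $K_0(f)\subseteq\mathbb Q(\theta'_H)$.*
2. *Let $\bar\theta$ be the normalization of a staircase with $|w_{\iota(v)v}|=1$ for all $v\in H$, and let $f$ be its function. Then $K(f)=\mathbb Q(\bar\theta)$ and $K_0(f)=\mathbb Q(\bar\theta_H)$. These fields have transcendence degrees $|E|+m$ and $e_H$.*

*Proof.* For part 1, remove the zero sets of the nonconstant functions $\ell'_{v,A}$ with $v$ hidden. Near any remaining point, induction shows that each hidden $z'_v$ is affine, and is either nonzero or identically zero. There $f$ equals $(\ell'_{o,A})_{o\in O}$ for some $A$. Thus every affine piece has this form, and every crease is one of the removed hyperplanes.

For part 2, by (4) each $\Pi_{v,i}$ is a crease, defined over both fields. We recover the coordinates of the hidden neurons from these hyperplanes by field operations, in increasing order.

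Suppose the coordinates before $v$ are known. If $\iota(v)$ is hidden, then $a_{v,\nu(v)}=\pm a_{\iota(v)}$. Otherwise $a_{v,d}$ is the normal of $\Pi_{v,d}$ whose $\iota(v)$-th entry is the prescribed $\pm1$, and it lists the weights from the inputs. For $i>\nu(v)$, (S1) shows that $w_{iv}$ is the unique number for which $a_{v,i-1}+w_{iv}a_i$ is normal to $\Pi_{v,i}$. Finally, $\Pi_{v,v-1}=\{\ell_v=0\}$ determines $b_v$.

The gradients $a_{o,i}$ of $z_o$ at the points $q_i$ now give the weights of each output $o$, and the affine piece at $q_n$ gives its bias. Part 1 supplies the reverse inclusions, and Lemma A.2 gives the transcendence degrees. ∎

**Lemma B.5.** *Let $\theta$ be a staircase, normalized to $\bar\theta$ as above. Let $\theta'$ be a parameter of the same architecture with $f_{\theta'}=f_\theta$ on $B$, normalized to $\bar\theta'$. Then almost every rescaling of $\theta'$ is generic, and $\mathbb Q(\bar\theta'_H)$ is an algebraic extension of $\mathbb Q(\bar\theta_H)$.*

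*Proof.* By Lemma B.4, the $|E|+m$ free coordinates of $\bar\theta'$ generate a field of transcendence degree at least $|E|+m$. So Lemma A.2 applies. Likewise, $\mathbb Q(\bar\theta'_H)$ has $e_H$ generators and contains $\mathbb Q(\bar\theta_H)$, which has transcendence degree $e_H$. ∎

Let $G^+$ be obtained from $G$ by adding, for every output $o$, a new output $o^+$ with the same parents.

**Lemma B.6 (Doubling the outputs).** *In the setting of Lemma B.5, every extension of $\theta$ to $G^+$ agrees on $B$ with some extension of $\theta'$ to $G^+$.*

*Proof.* We may replace $\theta,\theta'$ by $\bar\theta,\bar\theta'$. Put $L=\mathbb Q(\bar\theta'_H)$. The coordinates of an output $o$ in $\bar\theta$ are algebraically independent over $\mathbb Q(\bar\theta_H)$, and hence over its algebraic extension $L$. So there is an $L$-linear map $\rho:\mathbb R\to\mathbb R$ that sends them to the prescribed coordinates of $o^+$.

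At a rational point $x\in B$, all values $h_u(x)$ and $h'_u(x)$ lie in $L$. Applying $\rho$ to the equality $z_o(x)=z'_o(x)$ gives

$$z_{o^+}(x)=\rho(b'_o)+\sum_{u\in\operatorname{pa}(o)}\rho(w'_{uo})\,h'_u(x).$$

By continuity this holds on all of $B$. ∎

### B.3 The Fiber of a Staircase

**Proposition B.7.** *Let $G$ be branching and let $\theta$ be a staircase. If $f_{\theta'}=f_\theta$ on $B$, then $\theta'\sim\theta^S$ for some $S\subseteq F$.*

*Proof.* A generic extension of $\theta$ to $G^+$ is a staircase. The graphs $G$ and $G^+$ have the same flippable neurons and the same automorphisms fixing the inputs and outputs. By Lemma B.6, it suffices to prove the claim for $G^+$. We therefore assume that every hidden neuron has at least two children. By Lemma B.5, we may also assume that $\theta'$ is generic. Write $f$ for the common function on $B$.

The vectors $g_v$ with $v\in H\cup O$ are now pairwise linearly independent. This is clear for the outputs, and we proceed by downward induction. Let $v$ be hidden and $u>v$. In

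$$g_v\wedge g_u=\sum_{k\in\operatorname{ch}(v)}w_{vk}\,(g_k\wedge g_u),$$

the factors $g_k\wedge g_u$ do not involve the weights leaving $v$. One of them is nonzero, since $v$ has a child other than $u$. By genericity the sum is nonzero.

**Step 1: Local form of the competitor.** The constant term of $\ell'_{v,A}$ is $b'_v$ plus a polynomial in the weights and earlier biases, so it is nonzero. For hidden $u<v$, two nonconstant functions $\ell'_{u,A}$ and $\ell'_{v,A}$ cannot be proportional. Their gradients would put the ratio in $\mathbb Q(w')$, and their constant terms would then express $b'_v$ through other coordinates.

Hence there is a finite union $N$ of affine subspaces of codimension two, outside which at most one hidden neuron of $\theta'$ vanishes.

For $x\notin N$, let $\gamma_o(x)=e_o$ for outputs. For hidden $u$, let $\gamma_u(x)=\sum_k w'_{uk}\gamma_k(x)$, where $k$ runs over the children that are outputs or are active at $x$ under $\theta'$. If a hidden neuron $k$ of $\theta'$ vanishes at $x\in B\setminus N$, then $z'_k$ is affine and nonconstant near $x$, and

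$$f=\text{affine}+\gamma_k(x)\,\sigma(z'_k). \tag{5}$$

If no hidden neuron vanishes, $f$ is affine near $x$.

Move each $p_{v,i}$ slightly within $\Pi_{v,i}$ so that it avoids $N$. By (4), exactly one hidden neuron $k$ of $\theta'$ vanishes there. We call it the *owner* of $p_{v,i}$. Comparing (4) and (5) gives $c\neq0$ with

$$z'_k=c\,z_v\ \text{ near }p_{v,i},\qquad g_v=|c|\,\gamma_k(p_{v,i}). \tag{6}$$

**Step 2: Matching the neurons.** Let

$$C=\{x\in B:\ell_v(x)>0\text{ for all }v\in H\}.$$

This set is open and convex, and $f$ is affine on it. By (S2), it coincides with $\{\ell_v>0\}$ near $p_{v,v-1}$. The set $C\setminus N$ is connected and dense in $C$.

We claim that each $\gamma_u$ is constant on $C\setminus N$, and that $z'_u$ has constant nonzero sign there whenever $\gamma_u\ne0$. Use downward induction on the hidden neuron $u$. The claim for its children shows that $\gamma_u$ is constant. If $\gamma_u\ne0$, then (5) shows that $z'_u$ has no zero in $C\setminus N$, so its sign is constant.

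Let $k$ own $p_{v,v-1}$. No descendant of $k$ vanishes at this point, so $\gamma_k(p_{v,v-1})$ equals the constant value of $\gamma_k$ on $C\setminus N$. By (6), this value is parallel to $g_v$. Different $v$ therefore have different owners, and the owner map is a permutation of $H$. It follows that all $\gamma_k$ are nonzero on $C\setminus N$, all signs are constant there, and every $z'_k$ is affine on $C$.

Rename the hidden neurons of $\theta'$ so that $v$ owns $p_{v,v-1}$. This makes $\theta'$ a parameter of a graph $G'=(V,E')$ isomorphic to $G$. By (6), after rescaling $\theta'$ we have

$$z'_v=s_v\ell_v\ \text{ on }C,\qquad \gamma_v=g_v\ \text{ on }C\setminus N,\qquad s_v\in\{1,-1\}. \tag{7}$$

Let $S=\{v\in H:s_v=-1\}$, and put $s_o=1$ for outputs. Applying one rescaling to both $\theta$ and $\theta'$ preserves (7). By Lemma A.2, we can thus assume that both are still generic. From now on, $\mathcal P(u,v)$ refers to $G'$ and $w'$.

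**Step 3: The vectors $a_v$ and $g_v$ are primitive over $\mathbb Q[w']$.** For hidden $v$, (7) gives

$$s_va_v=\sum_{u\in\operatorname{pa}_{G'}(v)\setminus S}w'_{uv}\,a_u,\qquad g_v=\sum_{k\in\operatorname{ch}_{G'}(v)\setminus S}w'_{vk}\,g_k. \tag{8}$$

So the $j$-th entry of $a_v$ lies in $\mathcal P(j,v)$, and the $o$-th entry of $g_v$ lies in $\mathcal P(v,o)$.

We prove that $a_v$ is primitive by induction along a topological order of $G'$. This is clear for inputs. For hidden $v$, the first sum in (8) is nonempty, and its vectors $a_u$ do not involve the weights entering $v$. Suppose an irreducible polynomial $\pi$ divides every entry of $a_v$.

- If $\pi$ involves no weight entering $v$, it divides each $a_u$ in the sum. This contradicts the induction hypothesis.
- Otherwise $a_v=\pi Y$ with $Y$ free of those weights, because $a_v$ is linear in them. Comparing coefficients shows that each $a_u$ in the sum is parallel to $Y$, and hence to $a_v$. This contradicts (S1).

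The same argument in reverse order applies to $g_v$, since these vectors are also pairwise independent.

**Step 4: True weights are path polynomials.** We show that

$$w_{uv}\in\mathcal P(u,v)\qquad\text{for every edge }u\to v\text{ of }G. \tag{9}$$

Call an $O\times I$ matrix a *path matrix* if its $(o,j)$ entry lies in $\mathcal P(j,o)$ for all $o,j$. The Jacobian of every affine piece of $f$ is a path matrix, because $\theta'$ computes $f$. Path matrices are closed under subtraction and under replacing rows or columns by zero.

For $v\in H\cup O$ and $d\le i\le\min(v-1,n)$, put $J_{v,i}=g_va_{v,i}^{\mathsf T}$. If $v$ is hidden, this is zero for $i<\nu(v)$, and otherwise it is the jump of the Jacobian at $p_{v,i}$. If $v$ is an output, it is the Jacobian at $q_i$ with all rows but $v$ replaced by zero. So every $J_{v,i}$ is a path matrix.

For hidden $u$, we have $w_{uv}\,g_va_u^{\mathsf T}=J_{v,u}-J_{v,u-1}$. For an input $u$, the matrix $w_{uv}\,g_va_u^{\mathsf T}$ is $J_{v,d}$ with all columns but $u$ replaced by zero. In both cases it is a path matrix. By Step 3, $g_va_u^{\mathsf T}$ is primitive, and its $(o,j)$ entry has degree $(e_o-e_j)-(e_v-e_u)$. Lemma A.3 gives (9).

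**Step 5: The matching is an automorphism.** Since the true weights are nonzero, (9) shows that every ancestor relation of $G$ holds in $G'$. The graphs are isomorphic, so they have equally many such relations. They therefore define the same partial order $\preceq$.

For $u\prec v$, let $\epsilon(u,v)$ and $\epsilon'(u,v)$ count the edges of $G$ and $G'$ with both ends in the interval $[u,v]=\{k:u\preceq k\preceq v\}$. By (9), the true weights inside this interval are polynomials in the competitor's weights inside it. The true weights are algebraically independent, so

$$\epsilon(u,v)\le\epsilon'(u,v).$$

The sum of these counts over all pairs $u\prec v$ is an isomorphism invariant. Hence equality holds for every pair.

Suppose $E\ne E'$, and take a pair $(u,v)$ in their symmetric difference whose interval is minimal. Every other comparable pair in $[u,v]$ has a strictly smaller interval. So $\epsilon(u,v)$ and $\epsilon'(u,v)$ differ by one, a contradiction. Thus $G'=G$, and the renaming in Step 2 was an automorphism.

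**Step 6: The preactivations agree up to sign.** We prove by induction on $v\in H$ that

$$z'_v=s_vz_v\ \text{ on }\mathbb R^d,\qquad\text{and}\qquad\iota(v)\notin S. \tag{10}$$

For $u<v$, the induction hypothesis and (1) give $h'_u=h_u$ if $u\notin S$, and $h'_u=h_u-z_u$ if $u\in S$. Therefore

$$z'_v=\beta+\sum_{u<v}\omega_uh_u,\qquad \omega_u=w'_{uv}-\sum_{k\in S}w_{uk}w'_{kv}, \tag{11}$$

for some constant $\beta$.

Let $k$ own $p_{v,i}$. No hidden neuron before $v$ vanishes at this point, by (S2) and induction, so $k\ge v$. By (6), $\gamma_k(p_{v,i})$ is a nonzero multiple of the primitive vector $g_v$, and its $o$-th entry lies in $\mathcal P(k,o)$. Lemma A.3 puts the multiplier in $\mathcal P(k,v)$, so $k\le v$. Hence $v$ owns every $p_{v,i}$, and $z'_v$ is zero on $\Pi_{v,i}$ near that point.

If $\iota(v)$ is an input, then $\iota(v)\notin S$ and Lemma B.3 applies to $z'_v$. Suppose instead that $j=\iota(v)$ is hidden. We verify the additional hypothesis of that lemma at the point $p=p_{v,j}$.

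Call a path from an input to $v$ *live* if its interior vertices are active at $p$ under $\theta'$. The entries of $\nabla z'_v(p)$ are the sums of the weight products of the live paths. By (6), this gradient is a nonzero multiple of $a_{v,j}=w_{jv}a_j$. By Lemma A.3, it equals $a_j$ times an element of $\mathcal P(j,v)$. So live paths exist, and all of them pass through $j$. In particular, $j$ is active at $p$ under $\theta'$. It is also active there under $\theta$, so $j\notin S$.

Now let $k\in S$ be a parent of $v$, so that $j<k<v$. Suppose $\iota(k)<j$. By (S2), $k$ is inactive at $p$ under $\theta$, and hence active under $\theta'$. Follow smallest parents back from $k$ to an input:

$$\cdots\to\iota(\iota(k))\to\iota(k)\to k\to v.$$

The hidden vertices before $k$ on this path are smaller than $j$, so they are active at $p$ under $\theta$. By induction they are not in $S$, so they are active under $\theta'$ too. This is a live path that avoids $j$, a contradiction.

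Thus no parent of $v$ in $S$ has a parent smaller than $j$. Neither does $v$ itself. By (11), $\omega_u=0$ for $u<j$.

In both cases Lemma B.3 shows that $z'_v$ is a multiple of $z_v$, and (7) shows that the factor is $s_v$. This proves (10).

**Step 7: Only flippable neurons are reversed.** By (10), the expansion (11) also holds for outputs, with $u$ running over $I\cup H$. For every $v\in H\cup O$ we have $z'_v=s_vz_v$ on $B$. By Lemma B.3, we may compare coefficients:

$$s_vw_{uv}=w'_{uv}-\sum_{k\in S\cap\operatorname{pa}(v)}w_{uk}w'_{kv}.$$

If $u\to v$ is not an edge, the sum is zero. By (9), each $w_{uk}$ in it is a polynomial in $w'$ that involves no weight entering $v$. Genericity of $\theta'$ forces $w_{uk}=0$ for all $k\in S\cap\operatorname{pa}(v)$. The true weights on edges are nonzero, so there is no path $u\to k\to v$ with $k\in S$. This proves $S\subseteq F$.

The parameters $\theta'$ and $\theta^S$ now have the same preactivations $s_vz_v$ on $B$, and hence the same functions $h'_u$. The family $1,h'_1,\dots,h'_n$ is a unitriangular transform of $1,h_1,\dots,h_n$, so it is linearly independent on $B$. Therefore $\theta'=\theta^S$. ∎

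### B.4 Proofs of Section 3

We use the following invariant: equivalent parameters have the same multiset of hidden preactivations, regarded as functions on $\mathbb R^d$ up to positive factors.

*Proof of Theorem 3.2.* Let $\theta$ be a staircase. The preactivations of $\theta^S$ are $-z_v$ for $v\in S$ and $z_v$ otherwise. Near $q_n$ their gradients are $\pm a_v$, which are pairwise independent. So the invariant determines $S$, and the $\theta^S$ are pairwise inequivalent. By Proposition B.7, every parameter that agrees with $\theta$ on $B$ is equivalent to one of them.

Take $B$ with rational center and radius. Both properties of $\theta$ are then expressed by a first-order formula with rational coefficients. Since $\theta$ is generic, Lemma A.1 shows that they hold on a neighborhood $U$. Agreement on $D$ implies agreement on $B$, and the reverse implication of the theorem holds because flips preserve the function. ∎

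*Proof of Theorem 3.1.* Theorem 3.2 shows that 3 implies 2, and 2 clearly implies 1. Suppose $k$ is flippable, and let $\theta$ be any parameter. If $z_k\not\equiv0$, then $-z_k$ is not a positive multiple of $z_k$, so flipping $k$ changes the invariant. If $z_k\equiv0$, lowering $b_k$ by one changes the invariant. Neither operation changes $f_\theta$, so $\theta$ is not identifiable. ∎

*Proof of Corollary 3.3.* Under the stated condition, no flip alters a weight on the path. If the path contains some $k\in F$, flipping $k$ negates one of its weights and leaves the others unchanged. If the path has an edge $u\to v$ with $u\to k\to v$ and $k\in F$, then by acyclicity it avoids $k$ and has only one such edge for this $k$. Flipping $k$ adds $w_{uk}w_{kv}\neq0$ to that weight alone. In both cases the product changes. ∎

*Proof of Theorem 3.4.* Normalized parameters form a finite union of sets of dimension at most $|E|+m$, which gives the upper bound.

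For the lower bound, let $\theta$ be a staircase. Let $X\subset B$ contain $d+1$ affinely independent rational points from each affine piece of $f_\theta$. The values of $f_\theta$ on $X$ generate $K(f_\theta)$, which has transcendence degree $|E|+m$ by Lemma B.4. Lemma A.1 gives the bound.

If an architecture with edge set $\tilde E$ computes $f_\theta$ on $B$, normalizing its parameter and applying Lemma B.4 gives $|E|+m\le|\tilde E|+m$. There are finitely many architectures with these inputs and outputs and fewer than $|E|$ edges. For $B$ with rational center and radius, the statement that none of them computes $f_\theta$ on $B$ is therefore first-order with rational coefficients. By Lemma A.1, it holds on a neighborhood of $\theta$. ∎
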